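# Gromov–Hausdorff Stability of Geometric Wavelet Scattering Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Perlmutter, Gao, Wolf and Hirn proved that the geometric scattering transform is stable when a bandlimited signal is deformed on a fixed compact manifold. We extend their theorem so that the manifold may change as well. The second manifold needs only a lower Ricci curvature bound and a correspondence, possibly discontinuous, that distorts distances by at most $\delta$. If the dimensions differ, the correspondence must also displace mass by at most $\delta$. For $\lambda$-bandlimited signals, the two transforms differ by $O(\sqrt\lambda\,\delta)$ at each finite depth. This rate is optimal, and infinite depth costs at most one logarithm. For signals of Sobolev regularity $0<s<1$, we obtain the optimal rate $\delta^s$ at infinite depth with no logarithm. On a single manifold, our estimate reduces to a sharper form of the original theorem.

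## 1. Introduction

The scattering transform of Mallat (2012) is a convolutional network with prescribed wavelet filters and modulus nonlinearities. It is one of the few deep architectures whose invariance and stability can be analyzed rigorously. On $\mathbb R^d$, later work has treated rough deformations (Nicola and Trapasso, 2021, 2022), translation invariance without Mallat's admissibility condition (Czaja et al., 2024), and the decay of energy with depth (Waldspurger, 2017; Führ and Getter, 2024; Getter, 2026).

Perlmutter et al. (2020) constructed a scattering transform $S_J$ on a compact $d$-dimensional Riemannian manifold $\mathcal M$. Their main result, Theorem 4.1 of that paper, concerns a diffeomorphism $\zeta=\zeta_1\circ\zeta_2$ with $\zeta_1$ an isometry. It states that
$$
\|S_Jf-S_JV_\zeta f\|_{2,2}\le C(\mathcal M)\Big[2^{-dJ}\|\zeta_1\|_\infty\|U_Jf\|_{2,2}+\lambda^d\|\zeta_2\|_\infty\|f\|_2\Big] \tag{1}
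$$
for $\lambda$-bandlimited $f$, where $U_Jf$ collects the signals in all hidden layers. The transform is also used to classify shapes, and then every data point is a different manifold. Those authors proved invariance between isometric manifolds and left the comparison of non-isometric ones open.

Several related stability results are known. Chua and Yang (2024) treat $\mathbf L^q$ scattering moments of bandlimited signals on one manifold. Chew et al. (2022) compare two transforms on a common space, assuming that the measures are comparable and the diffusion operators are close in norm. Wang et al. (2021) study manifold networks under deformations with small gradient. Huang and Stump (2026) study parallel transport convolution when the metric tensor is perturbed. Closeness of distances alone is a much weaker hypothesis. Under a lower Ricci bound it yields convergence of volumes and spectra (Colding, 1997; Cheeger and Colding, 2000), but these qualitative theorems do not control a nonlinear network with infinitely many scales and layers.

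In this paper we extend (1) to pairs of manifolds that are close in the Gromov–Hausdorff sense. Section 2 constructs an operator that transfers signals between them and nearly commutes with the whole wavelet transform. Section 3 bounds the regularity of the hidden signals. Section 4 combines these estimates in our main result, Theorem 4.1, and proves a version without a bandlimit. The contribution is the quantitative comparison of scattering transforms across manifolds. The supporting estimates adapt ideas that are credited where they are used. All proofs are in the appendices.

### 1.1 Notation

Manifolds are smooth, compact, connected and without boundary, and signals are real-valued. We fix $\mathcal M$, with dimension $d$, distance $r$, volume measure $\mu$ and heat semigroup $H_t=e^{t\Delta}$. The first positive eigenvalue of $-\Delta$ is $\lambda_1$. Primes mark the corresponding objects on a second manifold $\mathcal M'$.

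Let $P_\lambda$ be the spectral projection of $-\Delta$ onto $[0,\lambda]$. A signal is $\lambda$-*bandlimited* if $P_\lambda f=f$. Let $\sigma_u$ be the spectral measure of $u$, and put
$$
[u]_0=\|u\|_2,\qquad [u]_s^2=\int\lambda^s\,d\sigma_u(\lambda)\quad(s>0).
$$
Then $[u]_s\le C[u]_{s'}$ for $0<s\le s'$. For a diffeomorphism $\zeta$, set $V_\zeta f=f\circ\zeta^{-1}$ and $\|\zeta\|_\infty=\sup_xr(x,\zeta x)$. The norm of $\ell^2(\mathbf L^2)$ is $\|\cdot\|_{2,2}$, and operators and compositions act on sequences termwise. For a function or tensor field $g$, we write
$$
m_\rho g(y)=\operatorname*{ess\,sup}_{B(y,\rho)}|g|.
$$

The constants $c,C,\delta_0>0$ depend only on $\mathcal M$, the filter $G$, and the numbers $K,N$ fixed below. A subscript $s$ indicates additional dependence on $s$.

## 2. Geometric wavelet transforms on manifolds

### 2.1 Geometric wavelets

We use the wavelets of Perlmutter et al. (2020). Let $G$ be non-increasing, with $0\le G(x)\le e^{-x}$ and $G(0)=G(0+)=1$. Define
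$$
\psi(x)=\big(G(x/2)^2-G(x)^2\big)^{1/2},\qquad A_J=G(-2^J\Delta),\qquad \Psi_j=\psi(-2^j\Delta).
$$
We allow $J=\infty$, with $A_\infty$ the projection onto constants. By telescoping, $W_Ju=\{A_Ju,\ \Psi_ju:j\le J\}$ is an isometry.

To compare different spectra, we assume that $G,\psi\in C^2(0,\infty)$ and
$$
|x^iG^{(i)}(x)|\le C,\qquad |x^i\psi^{(i)}(x)|\le C\min(x,x^{-1})^{1/2},\qquad i=0,1,2. \tag{2}
$$
The standard choice $G(x)=e^{-x}$ satisfies (2).

### 2.2 Perturbations of the manifold

Fix $K\ge0$ with $\mathrm{Ric}_{\mathcal M}\ge-K$, and fix $N\ge d$.

**Definition 2.1.** A *$\delta$-perturbation* of $\mathcal M$ is a manifold $\mathcal M'$ with $\mathrm{Ric}\ge-K$, together with a Borel map $\eta:\mathcal M'\to\mathcal M$ such that
$$
|r(\eta x,\eta z)-r'(x,z)|\le\delta\qquad\text{for all }x,z\in\mathcal M',
$$
and such that every $y\in\mathcal M$ has a point $y'\in\mathcal M'$ with $r(\eta y',y)\le\delta$. We also require one of the following.

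- **(a)** $\dim\mathcal M'=d$, and $\mu'$ is the Riemannian volume.
- **(b)** $\dim\mathcal M'\le N$, and $\mu'$ is the Riemannian volume rescaled to have mass $\mu(\mathcal M)$. Moreover, some coupling of $\mu'$ and $\mu$ is concentrated on $\{(x,y):r(\eta x,y)\le\delta\}$.

Case (a) covers every $d$-manifold with $\mathrm{Ric}\ge-K$ at Gromov–Hausdorff distance less than $\delta/2$ from $\mathcal M$. Case (b) allows the dimension and topology to change, as when $\mathcal M'$ is the product of $\mathcal M$ with a small sphere. Neither case bounds the curvature of $\mathcal M'$ from above or its injectivity radius from below.

From now on $(\mathcal M',\eta)$ is a $\delta$-perturbation with $0<\delta\le\delta_0$. We first replace $\eta$ by a smooth map. For a smooth $F:\mathcal M'\to\mathcal M$, let $\tau$ be its tension field and let $h=dF\,dF^*-I$, a symmetric tensor on $T_{F(x)}\mathcal M$. The chain rule reads
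$$
\Delta'(u\circ F)=(\Delta u)\circ F+\langle h,\nabla^2u\circ F\rangle+\langle\tau,\nabla u\circ F\rangle. \tag{3}
$$

**Proposition 2.2.** *There is a smooth $F$ with $r(Fx,\eta x)\le C\delta$ and $|dF|+|\tau|\le C$ such that*
$$
\int_{\mathcal M'}|\chi|\,|h|^2\le C\delta\int_{\mathcal M'}(|\chi|+|\nabla\chi|), \tag{4}
$$
$$
\Big|\int_{\mathcal M'}\langle h,Z\circ F\rangle\Big|\le C\delta\int_{\mathcal M'}(|Z|+|\nabla Z|)\circ F, \tag{5}
$$
$$
\Big|\int_{\mathcal M'}\varphi\circ F-\int_{\mathcal M}\varphi\Big|\le C\delta\int_{\mathcal M}(|\varphi|+m_{C\delta}\nabla\varphi). \tag{6}
$$
*Here $\chi$ is any Lipschitz function on $\mathcal M'$, and $Z$ and $\varphi$ are any smooth 2-tensor and function on $\mathcal M$. Moreover, $c\delta^d\le\mu'(B'(x,\delta))\le C\delta^d$ for all $x$.*

The proof is in Appendix B. These estimates control $h$ only after integration, so the two Dirichlet forms need not be close pointwise.

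### 2.3 Wavelet transforms on different manifolds

Put $P=P_{\delta^{-2}}$ and define the transfer operator
$$
Tu=(Pu)\circ F.
$$
Let $\kappa_k=2^k\sqrt{\lambda_1}$. For $k\ge1$, let $\Pi_k$ be the spectral projection onto $[\kappa_{k-1}^2,\kappa_k^2)$. We measure the oscillation of $u$ at length $\delta$ by
$$
\omega(u)=\Big(\int\min(1,\delta^2\lambda)\,d\sigma_u\Big)^{1/2},\qquad \mathcal N(u)=\sum_{k\ge1}\min(1,\delta\kappa_k)\|\Pi_ku\|_2 .
$$
We have $\omega(u)\le\mathcal N(u)$. If $u$ is $\lambda$-bandlimited, then $\mathcal N(u)\le C\sqrt\lambda\,\delta\|u\|_2$.

**Theorem 2.3.** *For all $u\in\mathbf L^2(\mathcal M)$ and $J\in\mathbb Z\cup\{\infty\}$, we have $\|Tu\|_2\le C\|u\|_2$ and*
$$
\|W_J'Tu-TW_Ju\|_{2,2}\le C\mathcal N(u),\qquad \big\||Tu|-T|u|\big\|_2\le C\omega(u).
$$

Thus $T$ nearly commutes with both operations in a scattering layer. The proof is in Appendix C.

## 3. The geometric wavelet scattering transform

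### 3.1 Defining the transform

For a path $p=(j_1,\dots,j_m)$, let $U[p]f=|\Psi_{j_m}\cdots|\Psi_{j_1}f|\cdots|$, with $U[\emptyset]f=f$. For $0\le L\le\infty$, the windowed and non-windowed transforms are
$$
S_J^Lf=\{A_JU[p]f:m\le L,\ j_i\le J\},\qquad \overline S^Lf=\{\|U[p]f\|_1:m\le L,\ j_i\in\mathbb Z\}.
$$
The map $S_J^L$ is nonexpansive and commutes with isometries (Perlmutter et al., 2020, Proposition 3.1 and Theorem 2.1). The same proofs apply when $J=\infty$.

### 3.2 Regularity of the hidden layers

The modulus destroys bandlimitedness after one layer. To apply Theorem 2.3 throughout the network, we must therefore control
$$
Q_m(f)=\Big(\sum_{p\in\mathbb Z^m}\mathcal N(U[p]f)^2\Big)^{1/2}.
$$

**Proposition 3.1.**

1. *For $m\ge1$, $Q_m(f)\le C\delta[f]_1$.*
2. *For $0<s<1$, there is $\theta_s<1$ such that $Q_m(f)\le C_s\theta_s^m\delta^s[f]_s$ for all $m\ge0$.*

The proof is in Appendix D. The first bound has the right power of $\delta$ for smooth inputs, while the second can be summed over all layers.

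## 4. Stability to diffeomorphisms and to changes of the manifold

### 4.1 Stability for bandlimited functions

Set $\beta_J=\max(1,2^{-J/2})e^{-2^J\lambda_1}$, with $\beta_\infty=0$, and
$$
\Omega(x)=\begin{cases}x,&x\le1,\\ x^{d/2},&x\ge1,\end{cases}\qquad E_L(x)=x\min\{L+1,\ \log(e/x)\}.
$$

**Theorem 4.1.** *Let $(\mathcal M',\eta)$ be a $\delta$-perturbation of $\mathcal M$ with $0<\delta\le\delta_0$. Let $0\le L\le\infty$, $\delta^2\le2^J\le\infty$ and $\lambda_1\le\lambda\le\delta^{-2}$. Let $\zeta=\zeta_1\circ\zeta_2$, where $\zeta_1$ is an isometry and $\zeta_2$ a diffeomorphism of $\mathcal M$. Then every $\lambda$-bandlimited $f$ satisfies*
$$
\big\|(S_J^L)'\big((V_\zeta f)\circ\eta\big)-(S_J^Lf)\circ\eta\big\|_{2,2}
\le C\Big[\beta_J\|\zeta_1\|_\infty+\Omega\big(\sqrt\lambda\,\|\zeta_2\|_\infty\big)+E_L\big(\sqrt\lambda\,\delta\big)\Big]\|f\|_2 .
$$

The third term is the cost of changing the manifold. The conditions $\lambda\le\delta^{-2}$ and $2^J\ge\delta^2$ say that neither the signal nor the averaging window resolves lengths below $\delta$.

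To recover (1), take $\mathcal M'=\mathcal M$ and $\eta=\mathrm{id}$, and let $\delta\to0$. The third term vanishes, and
$$
\beta_J\le C2^{-dJ},\qquad \Omega\big(\sqrt\lambda\,\|\zeta_2\|_\infty\big)\le C\lambda^{\max(1/2,\,d/4)}\|\zeta_2\|_\infty .
$$
Hence (1) holds with $\|f\|_2$ in place of $\|U_Jf\|_{2,2}$ and with a smaller power of $\lambda$. This special case does not use (2), although our constant depends on $G$.

For shape classification, the relevant statement is the following. Its outputs are sequences of numbers, so they can be compared directly.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1,*
$$
\big\|(\overline S^L)'(f\circ\eta)-\overline S^Lf\big\|_2\le C\,E_L\big(\sqrt\lambda\,\delta\big)\|f\|_2 .
$$

### 4.2 Stability for Sobolev functions

A rough signal is defined only almost everywhere, and $\eta$ may have finite range. We therefore smooth the signal at length $\delta$ before carrying it to $\mathcal M'$. The transform on $\mathcal M$ is applied to the original signal.

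**Theorem 4.3.** *Let $(\mathcal M',\eta)$, $J$ and $L$ be as in Theorem 4.1, and let $0<s<1$. For every $f\in\mathbf L^2(\mathcal M)$ with $[f]_s<\infty$,*
$$
\big\|(S_J^L)'\big((Pf)\circ\eta\big)-(S_J^Lf)\circ\eta\big\|_{2,2}\le C_s\,\delta^s[f]_s .
$$
*The constant is independent of $L$, and $L=\infty$ is allowed.*

Theorems 4.1–4.3 are proved in Appendix E.

### 4.3 Sharpness

**Proposition 4.4.** *There is $\lambda_*(\mathcal M)$ such that, whenever $\lambda_*\le\lambda\le\delta^{-2}$, some $\delta$-perturbation and some nonzero $\lambda$-bandlimited $f$ satisfy*
$$
\big\|(S_\infty^L)'(f\circ\eta)-(S_\infty^Lf)\circ\eta\big\|_{2,2}\ge c\sqrt\lambda\,\delta\|f\|_2\qquad\text{for all }L.
$$
*If $d\ge2$, Theorem 4.2 fails without the lower Ricci bound.*

The proof is in Appendix F. The rate $\sqrt\lambda\,\delta$ in Theorem 4.1 is therefore optimal at each finite depth. Taking $\lambda=\delta^{-2}$, so that $\delta^s[f]_s\le\|f\|_2$, shows that the rate in Theorem 4.3 is optimal at every depth.

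## 5. Conclusion

Under a lower Ricci bound, closeness of geodesic distances controls the geometric scattering transform at all depths. This gives a quantitative guarantee for its use on collections of non-isometric shapes. We do not know whether the logarithm in $E_\infty$ is necessary. Our constants are uniform in $\mathcal M'$ but depend on the smooth geometry of $\mathcal M$, and we have not proved an estimate symmetric in the two manifolds.

## Appendix A. Standard estimates

**Estimates on $\mathcal M$.** Balls of radius $\rho$ have volume comparable to $\min(\rho,1)^d$. Elliptic regularity gives $\|\nabla^iu\|_2\le C[u]_i$ for each fixed $i$. The heat kernel satisfies (Li and Yau, 1986)
$$
c\min(t,1)^{-d/2}e^{-Cr(x,y)^2/t}\le H_t(x,y)\le C\min(t,1)^{-d/2}e^{-cr(x,y)^2/t}.
$$
Hence there are $C_0,R_0>1$ such that
$$
H_t(x,y)\le C_0R^{d/2}H_{Rt}(x,y),\qquad t>0,\ R\ge R_0. \tag{7}
$$

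The rescaled Sobolev embedding on balls, integrated over their centers, gives
$$
\|m_\rho g\|_2\le C\sum_{i=0}^d\rho^i\|\nabla^ig\|_2 . \tag{8}
$$
For $\rho\ge\rho_1$, we also have
$$
(m_\rho g(y))^2\le C\min(\rho_1,1)^{-d}\int_{B(y,2\rho)}(m_{\rho_1}g)^2,
$$
and so $\|m_\rho g\|_2\le C(\rho/\rho_1)^{d/2}\|m_{\rho_1}g\|_2$. Taking $\rho_1=\lambda^{-1/2}$ shows that $\lambda$-bandlimited $u$ satisfy
$$
\|m_\rho\nabla^iu\|_2\le C(1+\rho\sqrt\lambda)^{d/2}[u]_i,\qquad 0\le i\le3. \tag{9}
$$
The use of such local suprema for rough deformations follows Nicola and Trapasso (2021).

**Estimates on $\mathcal M'$.** We use the following consequences of the bounds on Ricci curvature, dimension and diameter.

- *Laplacian comparison.* For $b=r'(p,\cdot)$, we have $\Delta'b^2\le C$ as distributions, and $\Delta'b\le C/b$ away from $p$. In particular, $H_t'b^2\le b^2+Ct$.
- *Bakry–Émery estimate.* $\mathrm{Lip}(H_t'u)\le e^{Kt}\mathrm{Lip}(u)$.
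- *Bishop–Gromov comparison.* The measure $\mu'$ is doubling. In case (a), the ratio of $\mu'(B'(x,\rho))$ to the volume of the model ball is non-increasing in $\rho$ and at most $1$.
- *Poincaré inequality* (Buser, 1982; Saloff-Coste, 2002). If $B$ has radius $\rho\le1$ and $v_B$ is the mean of $v$ on $B$, then $\int_B|v-v_B|^q\le C\rho^q\int_B|\nabla v|^q$ for $q=1,2$.

In case (a), $\mu'(B'(x,\delta))\le C\delta^d$. In case (b), the coupling gives
$$
\mu'(B'(x,\delta))\le\mu(B(\eta x,3\delta)),\qquad \mu(B(\eta x,\delta))\le\mu'(B'(x,3\delta)),
$$
so $\mu'(B'(x,\delta))$ is comparable to $\delta^d$.

Let $\Phi:\mathcal M'\to\mathcal M$ be a Borel map within $C\delta$ of $\eta$. Each set $\Phi^{-1}B(y,\delta)$ has diameter at most $C\delta$, and hence measure at most $C\delta^d$. For continuous $g$, we have $|g(\Phi x)|\le C\delta^{-d}\int_{B(\Phi x,\delta)}m_\delta g$. Fubini's theorem, applied to $g$ and $|g|^2$, gives
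$$
\int_{\mathcal M'}|g|\circ\Phi\le C\int_{\mathcal M}m_\delta g,\qquad \|g\circ\Phi\|_2\le C\|m_\delta g\|_2 . \tag{10}
$$

## Appendix B. Proof of Proposition 2.2

The strategy of regularizing distance functions, applying Bochner's formula and computing a degree comes from Cheeger and Colding (1996) and Colding (1997). We need a form of it in which every error is linear in $\delta$.

**Step 1: Construction of $F$.** Fix $\varphi\in C^\infty(\mathcal M)$. For large $\Lambda$, put $b(y)=\max_x[\varphi(x)-\Lambda r(x,y)^2]$. We claim that
$$
\varphi(x)=\min_y\,[\Lambda r(x,y)^2+b(y)].
$$
Given $x_0$, take $y=\exp_{x_0}(-\nabla\varphi(x_0)/2\Lambda)$. Then $x_0$ is a critical point of $\Lambda r(\cdot,y)^2-\varphi$. For large $\Lambda$, this function is convex on a ball of fixed radius about $y$ containing $x_0$, and outside that ball it exceeds its value at $y$. Thus $x_0$ is a global minimum, which proves the claim.

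With $y'$ as in Definition 2.1, define
$$
\varphi^+(x)=\inf_y\,[\Lambda r'(x,y')^2+b(y)],\qquad \varphi^-=-(-\varphi)^+ .
$$
Both functions are $C$-Lipschitz and within $C\delta$ of $\varphi\circ\eta$. Laplacian comparison and positivity of $H_t'$ give
$$
H_t'\varphi^+\le\varphi^++Ct,\qquad H_t'\varphi^-\ge\varphi^--Ct.
$$
It follows that $|H_t'\varphi^+-\varphi\circ\eta|\le C(t+\delta)$. Now set
$$
\tilde\varphi=\frac1\delta\int_\delta^{2\delta}H_t'\varphi^+\,dt,\qquad\text{so that}\qquad \Delta'\tilde\varphi=\frac{H_{2\delta}'\varphi^+-H_\delta'\varphi^+}{\delta}.
$$
This function is smooth, lies within $C\delta$ of $\varphi\circ\eta$, and has bounded gradient and Laplacian.

Apply this construction to the coordinates of a fixed isometric embedding $\mathcal M\subset\mathbb R^n$, and compose with the nearest-point projection onto $\mathcal M$. The resulting map $F$ is within $C\delta$ of $\eta$, and its coordinates satisfy $|\nabla F^a|+|\Delta'F^a|\le C$. Since $\tau$ is the tangential part of $(\Delta'F^a)_a$, it is bounded.

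**Step 2: Proof of (4) and (5).** There are finitely many distance functions $r_i=r(p_i,\cdot)$ and smooth symmetric tensor fields $Z_i$ such that every symmetric tensor $a$, at any point of $\mathcal M$, satisfies
$$
a=\sum_ia(\nabla r_i,\nabla r_i)\,Z_i . \tag{11}
$$
Here $r_i$ is smooth and positive near $\operatorname{supp}Z_i$. To construct them near a given point, choose nearby points $p_i$ for which the tensors $\nabla r_i\otimes\nabla r_i$ form a basis, and take the dual basis. Then patch with a partition of unity.

Near $F^{-1}(\operatorname{supp}Z_i)$, put $u_i=r_i\circ F$, $b_i=r'(p_i',\cdot)$ and $w_i=b_i-u_i$. Then $|w_i|\le C\delta$. Each $z\in\{u_i,b_i\}$ satisfies $|\nabla z|\le C$ and $\Delta'z\le C$ there. Thus $\Delta'z$ is a measure with $|\Delta'z|\le2C\mu'-\Delta'z$. For Lipschitz $\chi$ supported in $F^{-1}(\operatorname{supp}Z_i)$, integration by parts gives
$$
\int|\chi|\,d|\Delta'z|\le C\int(|\chi|+|\nabla\chi|).
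$$
A second integration by parts gives
$$
\Big|\int\chi\langle\nabla w_i,\nabla z\rangle\Big|
=\Big|\int w_i\langle\nabla\chi,\nabla z\rangle+\int\chi w_i\,d(\Delta'z)\Big|
\le C\delta\int(|\chi|+|\nabla\chi|). \tag{12}
$$

Since $|\nabla b_i|=1$ almost everywhere,
$$
h_i:=h(\nabla r_i,\nabla r_i)=|\nabla u_i|^2-1=-\langle\nabla w_i,\nabla u_i+\nabla b_i\rangle .
$$
Consequently $h_i^2\le C|\nabla w_i|^2=C\langle\nabla w_i,\nabla b_i-\nabla u_i\rangle$. So both $|\int\chi h_i|$ and $\int|\chi|h_i^2$ are bounded by the right side of (12).

By (11), $h=\sum_ih_i\,Z_i\circ F$. The test functions $|\chi|\,|Z_i|^2\circ F$ now give (4), and the test functions $\langle Z_i,Z\rangle\circ F$ give (5).

In case (b), integrating $|\varphi(Fx)-\varphi(y)|\le C\delta\,m_{C\delta}\nabla\varphi(y)$ against the coupling proves (6). For the rest of the proof we assume case (a).

**Step 3: The sign of the Jacobian.** Let $\widetilde{\mathcal M}$ be the double cover of $\mathcal M'$ whose fiber over $x$ consists of the two ways to match orientations of $T_x\mathcal M'$ and $T_{Fx}\mathcal M$. On it, the signed Jacobian $\mathrm{Jac}$ of $F$ is smooth and odd under exchange of the sheets.

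The doubling and Poincaré inequalities hold on each component of $\widetilde{\mathcal M}$. Inequality (4) also holds there, as one sees by summing $|\chi|$ over fibers. Applying it to a cutoff function shows that, for balls $B$ of radius $\rho\le1$,
$$
\operatorname{avg}_B|h|^2\le C\delta/\rho . \tag{13}
$$

Multiplying Bochner's inequality by $\chi^2$ and integrating by parts gives, for smooth $z$,
$$
\int\chi^2|\nabla^2z|^2\le C\int\big[\chi^2(\Delta'z)^2+(|\nabla\chi|^2+K\chi^2)|\nabla z|^2\big].
$$
Taking $z=F^a$, we obtain $\operatorname{avg}_B|\nabla\mathrm{Jac}|^2\le C\rho^{-2}$.

Let $\vartheta$ be the truncation of $2\,\mathrm{Jac}$ to $[-1,1]$. Since $|\mathrm{Jac}|=\sqrt{\det(I+h)}$, we have $|h|\ge c$ wherever $|\vartheta|<1$. Elsewhere $\nabla\vartheta=0$ almost everywhere. The Poincaré and Cauchy–Schwarz inequalities therefore give
$$
\operatorname{avg}_B|\vartheta-\vartheta_B|\le C(\operatorname{avg}_B|h|^2)^{1/2},\qquad \operatorname{avg}_B(1-|\vartheta|)\le C\operatorname{avg}_B|h|^2 .
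$$
Call $B$ *good* if $\operatorname{avg}_B|h|^2\le\varepsilon_0$. For a sufficiently small fixed $\varepsilon_0$, good balls satisfy $|\vartheta_B|\ge1/2$. By (13), all balls of radius $\rho_0=C\delta/\varepsilon_0$ are good.

The function $x\mapsto\vartheta_{B(x,\rho_0)}$ is thus continuous, odd and nowhere zero. Its positive set is a sheet of the cover, which we identify with $\mathcal M'$. This matches the orientation bundle of $\mathcal M'$ with the pullback of that of $\mathcal M$. The signed number of preimages of a regular value is then a constant integer $k$, as one sees by lifting $F$ to the orientation covers. The area formula gives
$$
\int_{\mathcal M'}(\varphi\circ F)\,\mathrm{Jac}=k\int_{\mathcal M}\varphi . \tag{14}
$$

If every ball $B'(x,\rho)$ with $\rho\le\rho_0$ is good, continuity in $\rho$ gives $\vartheta(x)\ge1/2$. Hence each point of $\{\mathrm{Jac}\le0\}$ is the center of a ball of radius at most $\rho_0$ that is not good. By Vitali's lemma, there are disjoint such balls $B_i$ whose fivefold dilates cover this set. They satisfy $\mu'(5B_i)\le C\int_{B_i}|h|^2$. Therefore
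$$
\int_{\{\mathrm{Jac}\le0\}}|\varphi\circ F|
\le C\int|h|^2\,(|\varphi|+\delta\,m_{C\delta}\nabla\varphi)\circ F
\le C\delta\int(|\varphi|+m_{C\delta}\nabla\varphi)\circ F. \tag{15}
$$
The last step uses (4) and the boundedness of $h$.

**Step 4: Proof of (6).** Since $h$ is bounded, $|\mathrm{Jac}|=1+\frac12\operatorname{tr}h+O(|h|^2)$. Combining (4), (5) with $Z=\varphi I$, (14) and (15), we find
$$
\Big|\int_{\mathcal M'}\varphi\circ F-k\int_{\mathcal M}\varphi\Big|\le C\delta\int_{\mathcal M'}(|\varphi|+m_{C\delta}\nabla\varphi)\circ F. \tag{16}
$$
Taking $\varphi=1$ shows that $k>0$.

Let $v_d$ be the volume of the Euclidean unit ball. Fix a small $\rho$ and a smooth $0\le\varphi\le1$ supported in a ball of radius $\rho$, with $\int\varphi\ge\frac34v_d\rho^d$. The support of $\varphi\circ F$ lies in a ball of radius $\rho+C\delta$. For small $\rho$ and $\delta_0$, Bishop's inequality bounds its volume by $\frac54v_d\rho^d$. Then (16) gives $k\le\frac53+C\delta<2$.

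Thus $k=1$, and (6) follows from (16) and (10). In particular $\mu'(\mathcal M')\ge c$, so Bishop–Gromov comparison gives $\mu'(B'(x,\delta))\ge c\delta^d$. ∎

## Appendix C. Proof of Theorem 2.3

Boundedness of $T$ follows from (9) and (10). For Lipschitz $g$ on $\mathcal M$, we have
$$
m_\delta(g-Pg)\le|g-Pg|+\delta\,m_\delta\nabla g+\delta\,m_\delta\nabla Pg .
$$
Since $\|g-Pg\|_2\le\delta[g]_1$, the same two estimates give
$$
\|g\circ F-Tg\|_2\le C\delta\|m_\delta\nabla g\|_2 . \tag{17}
$$
Take $g=|Pu|$, so that $g\circ F=|Tu|$. Then
$$
\big\||Tu|-T|u|\big\|_2\le C\delta[Pu]_1+C\|u-Pu\|_2\le C\omega(u).
$$

The wavelet estimate requires three lemmas. Write $D=T\Delta-\Delta'T$.

**Lemma C.1.** *For $u,v$ in the range of $P$,*
$$
\|Du\|_2\le C\big([u]_1+(\delta[u]_2[u]_3)^{1/2}\big), \tag{18}
$$
$$
|\langle Du,Tv\rangle|\le C\delta\big([u]_1[v]_2+[u]_2[v]_1+[u]_3[v]_0\big). \tag{19}
$$

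*Proof.* By (3), $|Du|\le|h|\,|\nabla^2u|\circ F+C|\nabla u|\circ F$. Apply (4) with $\chi=|\nabla^2u|^2\circ F$, followed by (10) and (9). This bounds the squared norm of the first term by $C\delta[u]_2[u]_3$ and proves (18).

Integration by parts gives
$$
\langle Du,Tv\rangle=\int_{\mathcal M'}\operatorname{div}(v\nabla u)\circ F+\int_{\mathcal M'}\langle h,(\nabla u\otimes\nabla v)\circ F\rangle .
$$
The divergence has integral zero on $\mathcal M$. Apply (6) to the first integral and (5) to the second. By (9), (10) and Cauchy–Schwarz, the result is at most $C\delta\sum[u]_i[v]_j$, summed over $i\ge1$, $j\ge0$ with $2\le i+j\le3$. This proves (19). ∎

**Lemma C.2.** *For every smooth $z$ on $\mathcal M'$, there is $v$ in the range of $P$ with*
$$
\|v\|_2\le C\|z\|_2,\qquad [v]_1\le C\|\nabla z\|_2,\qquad \|z-Tv\|_2\le C\delta\|\nabla z\|_2 .
$$

*Proof.* We discretize as in Kanai (1986). Let $\{y_i\}$ be a maximal $\delta$-separated set in $\mathcal M$. Let $\{\chi_i\}$ be a partition of unity subordinate to the balls $B(y_i,2\delta)$, with $|\nabla\chi_i|\le C/\delta$. Let $c_i$ be the mean of $z$ on $B'(y_i',\delta)$, and set $g=\sum_ic_i\chi_i$.

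Choose a constant $C_1$ such that $B_i=B'(y_i',C_1\delta)$ contains $F^{-1}B(y_i,2\delta)$, and contains $B'(y_j',\delta)$ whenever $r(y_i,y_j)\le5\delta$. These balls have bounded overlap and measure comparable to $\delta^d$. For such $i,j$, the Poincaré inequality gives
$$
\delta^d|c_i-c_j|^2+\int_{B_i}|z-c_i|^2\le C\delta^2\int_{B_i}|\nabla z|^2 .
$$
Also $\delta^dc_i^2\le C\int_{B_i}z^2$, and $\nabla g=\sum_j(c_j-c_i)\nabla\chi_j$ on $B(y_i,2\delta)$. Summing over $i$ yields
$$
\|g\|_2\le C\|z\|_2,\qquad \|m_\delta\nabla g\|_2\le C\|\nabla z\|_2,\qquad \|z-g\circ F\|_2\le C\delta\|\nabla z\|_2 .
$$
Take $v=Pg$ and apply (17). ∎

Estimate (18) gives at best the relative error $\kappa^{-1}+(\delta\kappa)^{1/2}$ at frequency $\kappa$. A duality argument of Aubin–Nitsche type improves this to $\delta\kappa$ at the level of resolvents.

**Lemma C.3.** *There is a constant $\kappa_*$ such that, if $\kappa_*\le\kappa\le1/\delta$ and $u$ is $\kappa^2$-bandlimited, then*
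$$
\|(\kappa^2-\Delta')^{-1}Du\|_2\le C\delta\kappa\|u\|_2 .
$$

*Proof.* Assume $\kappa\ge1$ and $\|u\|_2=1$. Put $\varepsilon=\delta\kappa$ and $z=(\kappa^2-\Delta')^{-1}Du$. By (18), $\|Du\|_2\le C\kappa^2$, so $\|\nabla z\|_2\le C\kappa$. Lemma C.2 provides $v$ with
$$
\|v\|_2\le C\|z\|_2,\qquad [v]_1\le C\kappa,\qquad \|z-Tv\|_2\le C\varepsilon .
$$
Let $w=(\kappa^2-\Delta)^{-1}v$. Then $[w]_i\le C\kappa^{i-2}\|z\|_2$ for $i=0,1,2$, and $[w]_3\le C\kappa$. Since $Tv=(\kappa^2-\Delta')Tw-Dw$, we have
$$
\|z\|_2^2=\langle z,z-Tv\rangle+\langle Du,Tw\rangle-\langle z,Dw\rangle .
$$
Apply (19) to the second term and (18) to the third:
$$
\|z\|_2^2\le C\varepsilon\|z\|_2+C\kappa^{-1}\|z\|_2^2+C\varepsilon^{1/2}\|z\|_2^{3/2}.
$$
For large $\kappa_*$, the middle term is absorbed into the left side. It follows that $\|z\|_2\le C\varepsilon$. ∎

*Completion of the proof.* Since $T1=1$, the commutator vanishes on constants. It suffices to show that $X=T\Pi_k$ satisfies
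$$
\|W_J'X-XW_J\|\le C\min(1,\delta\kappa_k).
$$
If $\delta\kappa_k>1$, this follows from the boundedness of $T$.

Otherwise let $\kappa=\max(\kappa_k,\kappa_*)$, where we require $\delta_0\le1/\kappa_*$. Put $\mathcal R=\kappa^2(\kappa^2-\Delta)^{-1}$ and define $\mathcal R'$ likewise. Then
$$
\mathcal R'X-X\mathcal R=-(\kappa^2-\Delta')^{-1}D\mathcal R\Pi_k ,
$$
which has norm at most $C\delta\kappa$ by Lemma C.3. Duhamel's formula gives $\|e^{it\mathcal R'}X-Xe^{it\mathcal R}\|\le C|t|\delta\kappa$. By Fourier inversion, every compactly supported $C^2$ function $a$, scalar or $\ell^2$-valued, satisfies
$$
\|a(\mathcal R')X-Xa(\mathcal R)\|\le C\delta\kappa\int|t|\,|\hat a(t)|\,dt\le C\delta\kappa\|a\|_{H^2(\mathbb R)} . \tag{20}
$$

We have $W_J=\mathbf w(\mathcal R)$ and $W_J'=\mathbf w(\mathcal R')$, where $\mathbf w(x)$ is the vector of filter values at $\lambda=\kappa^2(1/x-1)$. By (2), $\mathbf w$ is bounded in $C^2$, with values in $\ell^2$, on each compact subinterval of $(0,1)$. These bounds are uniform in $J$ and $\kappa$.

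On the range of $\Pi_k$, the spectrum of $\mathcal R$ lies in a fixed interval $[1/2,1-c]$. Fix $\chi\in C_c^\infty(0,1)$ equal to $1$ there. Then $X\chi(\mathcal R)=X$, and hence
$$
W_J'X-XW_J=\big[(\chi\mathbf w)(\mathcal R')X-X(\chi\mathbf w)(\mathcal R)\big]+W_J'\big[X\chi(\mathcal R)-\chi(\mathcal R')X\big].
$$
Apply (20) to both brackets and use $\kappa\le C\kappa_k$. ∎

## Appendix D. Proof of Proposition 3.1

**Part 1.** Bourdaud and Meyer (1991) proved that $\||v|\|_{H^s}\le C_s\|v\|_{H^s}$ for real $v\in H^s(\mathbb R^d)$ and $0\le s<3/2$. A nonnegative partition of unity transfers this to $\mathcal M$. For $v$ of mean zero and $s\in\{3/4,5/4\}$, it gives $[\,|v|\,]_s\le C[v]_s$.

For $t>0$, the reciprocals of the weights $(t\kappa_k^2)^{1/4}+(t\kappa_k^2)^{-1/4}$ have a sum bounded independently of $t$. By Cauchy–Schwarz,
$$
\mathcal N(u)^2\le C\delta^2\big(t^{-1/4}[u]_{3/4}^2+t^{1/4}[u]_{5/4}^2\big).
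$$
Apply this with $u=|\Psi_jv|$ and $t=2^j$. Using (2), we obtain
$$
\sum_j\mathcal N(|\Psi_jv|)^2
\le C\delta^2\int\lambda\sum_j\psi(2^j\lambda)^2\big[(2^j\lambda)^{-1/4}+(2^j\lambda)^{1/4}\big]\,d\sigma_v
\le C\delta^2[v]_1^2 .
$$
Moreover, $\sum_j[\,|\Psi_jv|\,]_1^2\le\sum_j[\Psi_jv]_1^2=[v]_1^2$. Iterating gives $\sum_{p\in\mathbb Z^{m-1}}[U[p]f]_1^2\le[f]_1^2$, and Part 1 follows.

**Part 2.** Cauchy–Schwarz gives $\mathcal N(u)\le C_s\delta^s[u]_s$. It therefore suffices to prove geometric decay of $\sum_{p\in\mathbb Z^m}[U[p]f]_s^2$. As in Waldspurger (2017) and Getter (2026), the mechanism is that a nonnegative signal must carry energy at low frequencies. Constants in this part may depend on $s$.

For real $v$ with $[v]_s<\infty$, define
$$
\gamma_v(t)=\int e^{-t\lambda}\,d(\sigma_{|v|}-\sigma_v)=\iint H_t(x,y)\big(|v(x)v(y)|-v(x)v(y)\big)\ge0 .
$$
The formula $\lambda^s=c_s\int_0^\infty(1-e^{-t\lambda})t^{-1-s}\,dt$ shows that
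$$
\Gamma(v):=[v]_s^2-[\,|v|\,]_s^2=c_s\int_0^\infty\gamma_v(t)\,t^{-1-s}\,dt\ge0 .
$$
By (7), $\gamma_v(t)\le C\gamma_v(t')$ for $R_0t\le t'\le2R_0t$. Hence $\gamma_v(t)\le Ct^s\Gamma(v)$.

Linear combinations of the functions $e^{-kx}$, $k\ge1$, are dense in $C_0([0,\infty))$. Both $\sigma_v$ and $\sigma_{|v|}$ have mass $\|v\|_2^2$. Thus, for $g\in C_0([0,\infty))$ and $\varepsilon>0$,
$$
\Big|\int g(t\lambda)\,d(\sigma_{|v|}-\sigma_v)\Big|\le C_{g,\varepsilon}\,t^s\Gamma(v)+\varepsilon\|v\|_2^2\qquad\text{for all }t>0. \tag{21}
$$

Fix an integer $n>d/2+1$, and put $q(x)=e^{-x}-C_0R^{d/2}e^{-Rx}$ with $R\ge R_0$. By (7), $\int q(t\lambda)\,d\sigma_v\le0$ whenever $v\ge0$. We claim that $R$ can be fixed so that
$$
\sum_{j\in\mathbb Z}(2^j\lambda)^{-s}\,(q\psi^{2n})(2^j\lambda)\ge c\qquad\text{for all }\lambda>0. \tag{22}
$$
Indeed, $\sum_j\psi(2^j\lambda)^2=1$, and (2) makes the tails of this sum uniformly small. So some $j$ satisfies $2^j\lambda\in[1/C,C]$ and $\psi(2^j\lambda)\ge1/C$. The positive term of $q$ therefore contributes at least a fixed constant. By (2), the negative term contributes at most $CR^{d/2-n+s}$ in absolute value, which tends to zero as $R\to\infty$. This proves (22).

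Given $u$ with $[u]_s<\infty$, follow the constant paths $(j,\dots,j)$. Put $v_{j,1}=\Psi_ju$ and $v_{j,i+1}=\Psi_j|v_{j,i}|$. For fixed $j$, set
$$
a_0=\int(q\psi^{2n})(2^j\lambda)\,d\sigma_u,\qquad a_i=\int(q\psi^{2(n-i)})(2^j\lambda)\,d\sigma_{|v_{j,i}|}\quad(1\le i\le n).
$$
Then $a_n\le0$. Also, $a_{i-1}$ equals the integral defining $a_i$ with $\sigma_{v_{j,i}}$ in place of $\sigma_{|v_{j,i}|}$. Since $\|v_{j,i}\|_2\le\|\Psi_ju\|_2$, applying (21) $n$ times gives
$$
2^{-js}a_0\le C_\varepsilon\sum_{i=1}^n\Gamma(v_{j,i})+n\varepsilon\,2^{-js}\|\Psi_ju\|_2^2 .
$$
Now sum over $j$. By (22), the left side sums to at least $c[u]_s^2$. By (2) and $s<1$, the last term sums to at most $Cn\varepsilon[u]_s^2$. Choosing $\varepsilon$ small gives
$$
\sum_j\sum_{i=1}^n\Gamma(v_{j,i})\ge c[u]_s^2 .
$$

Finally, iterate the identity $[u]_s^2=\sum_j[\,|\Psi_ju|\,]_s^2+\sum_j\Gamma(\Psi_ju)$. All the $\Gamma$ terms are nonnegative, and each $\Gamma(v_{j,i})$ occurs once among them. Hence
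$$
\sum_{p\in\mathbb Z^n}[U[p]u]_s^2\le(1-c)[u]_s^2 .
$$
The layer sums are non-increasing and contract every $n$ layers, which proves Part 2. ∎

## Appendix E. Proofs of Theorems 4.1, 4.2 and 4.3

**Lemma E.1.** *If $2^J\ge\delta^2$, then*
$$
\big\|(S_J^L)'((Pf)\circ\eta)-TS_J^Lf\big\|_{2,2}+\big\|TS_J^Lf-(S_J^Lf)\circ\eta\big\|_{2,2}\le C\sum_{m=0}^LQ_m(f).
$$

*Proof.* We have $\sum_j\omega(\Psi_ju)^2\le\omega(u)^2$. Theorem 2.3 therefore gives
$$
\|A_J'Tu-TA_Ju\|_2^2+\sum_{j\le J}\big\||\Psi_j'Tu|-T|\Psi_ju|\big\|_2^2\le C\mathcal N(u)^2 .
$$
We telescope through the layers as in Mallat (2012). Let $e_L(u)=\|(S_J^L)'Tu-TS_J^Lu\|_{2,2}$, with $e_{-1}=0$. Since $S_J^Lu=\{A_Ju,\ S_J^{L-1}|\Psi_ju|:j\le J\}$ and $(S_J^{L-1})'$ is nonexpansive,
$$
e_L(u)\le C\mathcal N(u)+\Big(\sum_{j\le J}e_{L-1}(|\Psi_ju|)^2\Big)^{1/2}.
$$
Induction and Minkowski's inequality give $e_L(f)\le C\sum_{m\le L}Q_m(f)$. Monotone convergence extends this to $L=\infty$.

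Since $F$ is within $C\delta$ of $\eta$, (9) and (10) give
$$
\|(Pu)\circ\eta-Tu\|_2\le C\delta[Pu]_1\le C\omega(u). \tag{23}
$$
Together with nonexpansiveness, this bounds the first term of the lemma.

For the second term, use (8), (10) and $G(2^J\lambda)\le e^{-\delta^2\lambda}$ to obtain
$$
\|((I-P)A_Ju)\circ\eta\|_2\le C\sum_{i=0}^d\delta^i[(I-P)A_Ju]_i\le C\|u-Pu\|_2 .
$$
With (23), this shows that $\|(A_Ju)\circ\eta-TA_Ju\|_2\le C\omega(u)$. Take $u=U[p]f$ and sum the squares over paths. ∎

*Proof of Theorem 4.3.* Combine Lemma E.1 with Part 2 of Proposition 3.1 and sum the geometric series. ∎

*Proof of Theorem 4.1.* Let $\varepsilon=\sqrt\lambda\,\delta\le1$. We have $Q_0(f)\le C\varepsilon\|f\|_2$. Both parts of Proposition 3.1, with $s=1/2$, then give
$$
Q_m(f)\le C\min\{\varepsilon,\ \theta_{1/2}^m\,\varepsilon^{1/2}\}\|f\|_2 .
$$
Consequently
$$
\sum_{m\le L}Q_m(f)\le CE_L(\varepsilon)\|f\|_2 . \tag{24}
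$$
The same bound holds for $f_1=V_{\zeta_1}f$, which is also $\lambda$-bandlimited. Apply the first estimate of Lemma E.1 to $f_1$ and the second to $f$. Nonexpansiveness and the boundedness of $T$ then bound the left side of Theorem 4.1 by
$$
\|(V_\zeta f-f_1)\circ\eta\|_2+C\|S_J^Lf_1-S_J^Lf\|_{2,2}+CE_L(\varepsilon)\|f\|_2 . \tag{25}
$$

*The first term of (25).* Put $\rho=\|\zeta_2\|_\infty$. Pointwise,
$$
|V_\zeta f-f_1|\le\min\{\rho\,m_\rho\nabla f_1,\ 2m_\rho f_1\}.
$$
By (10), and (9) at radius $\rho+\delta$, this term is at most $C\,\Omega(\sqrt\lambda\,\rho)\|f\|_2$.

*The second term of (25).* This vanishes if $J=\infty$ or $\zeta_1=\mathrm{id}$. Otherwise put $\rho=\|\zeta_1\|_\infty$. Splitting $v$ at the eigenvalue $\rho^{-2}$ and using (9) gives
$$
\|V_{\zeta_1}v-v\|_2\le2\|v-P_{\rho^{-2}}v\|_2+\rho\|m_\rho\nabla P_{\rho^{-2}}v\|_2\le C\rho[v]_1 .
$$
By equivariance, it remains to show that
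$$
\sum_p[A_JU[p]f]_1^2\le C\beta_J^2\|f\|_2^2, \tag{26}
$$
where the sum is over the paths of $S_J^L$.

Let $t=\min(2^J,1)$. The bound $G(x)\le e^{-x}$ gives $[A_Ju]_1^2\le C\beta_J^2\langle H_tu,u\rangle$, which handles the empty path. For the other paths, we use a manifold analogue of Getter (2026, Lemma 2.1):
$$
\langle H_tu,u\rangle\le C\|A_Ju\|_2^2\qquad\text{for }u\ge0. \tag{27}
$$
If $J\ge0$, then $\langle H_1u,u\rangle\le C(\int u)^2\le C\|A_Ju\|_2^2$. If $J<0$, choose $a>0$ with $G\ge1/2$ on $[0,a]$. By (7),
$$
\langle H_tu,u\rangle\le C_0R^{d/2}\langle H_{Rt}u,u\rangle\le C_0R^{d/2}\big(4\|A_Ju\|_2^2+e^{-(R-1)a}\langle H_tu,u\rangle\big).
$$
Taking $R$ large proves (27). Summing (27) over nonempty paths and using $\|S_J^Lf\|_{2,2}\le\|f\|_2$ proves (26). ∎

*Proof of Theorem 4.2.* For nonempty $p$, we have $\|U[p]f\|_1=\mu(\mathcal M)\,A_\infty U[p]f$, and likewise on $\mathcal M'$. By (6), $|\mu'(\mathcal M')-\mu(\mathcal M)|\le C\delta$. Apply Theorem 4.1 with $J=\infty$ and $\zeta=\mathrm{id}$. Since $\|S_\infty^Lf\|_{2,2}\le\|f\|_2$ and $\delta\le C\varepsilon$, this gives the required bound on the nonempty paths.

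For the empty path, apply (6) to $(f^2+t)^{1/2}$ and let $t\downarrow0$. Together with (9) and (23), this gives $\big|\|f\circ\eta\|_1-\|f\|_1\big|\le C\varepsilon\|f\|_2$. ∎

## Appendix F. Proof of Proposition 4.4

In a coordinate chart, let $Y=\chi(x)\sin(\nu x_1)\,\partial_1$, where $\chi$ is a fixed nonzero cutoff chosen so that $|Y|\le1$. Put $b=\operatorname{div}Y$. For large $\nu$,
$$
\|b\|_2\ge c\nu,\qquad |b|\le C\nu,\qquad |\nabla b|\le C\nu^2 .
$$
Take $\nu=a\sqrt\lambda$ and $f=P_\lambda b$. Then $\|b-f\|_2\le Ca\nu$. For a small fixed $a$ and large $\lambda_*$, it follows that $\|f\|_2\ge c\nu$.

Let $\xi_t$ be the flow of $Y$. For $t\nu\le1$, its Jacobian is
$$
\exp\int_0^tb\circ\xi_{t'}\,dt'=1+tb+O(t^2\nu^2).
$$
Take $\mathcal M'=\mathcal M$ and $\eta=\xi_t^{-1}$, where $t=a'\delta$ and $a'\le1/2$ is small and fixed. This is a $\delta$-perturbation, and
$$
\int f\circ\eta-\int f=t\|f\|_2^2+O\big(t^2\nu^2\|f\|_2\big)\ge c\sqrt\lambda\,\delta\|f\|_2 .
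$$
The empty path alone therefore gives the lower bound.

For the last assertion, write the metric in geodesic polar coordinates about a point as $dt^2+g_t$. Replace it by $dt^2+w(t)g_t$, where $w\ge1$ is smooth and equals $1$ outside $(\delta/4,\delta/2)$. No distance decreases. Rerouting paths radially through the center shows that no distance increases by more than $\delta$.

When $d\ge2$, choosing $w$ large makes the volume arbitrarily large. For $f=1$, the empty-path coefficient of $\overline S^Lf$ is the volume. Hence Theorem 4.2 cannot hold without the curvature hypothesis. ∎
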